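# Sharp Separability Thresholds for Tensor-variate Gaussian Graphical Models with Fixed Supports

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the likelihood of the sparse tensor-variate Gaussian graphical model (STGGM) of order $K\ge2$, when the supports of the precision matrices are fixed and the covariance of the data need not be a Kronecker product. Call a covariance matrix $\kappa$-separable if it lies between $\Theta$ and $\kappa\Theta$ for some positive definite Kronecker product $\Theta$. For chordal supports, we prove that the likelihood has a single stationary point up to rescaling whenever $\kappa\le1+\sqrt{2K/(K-1)}$, regardless of dimensions and condition numbers. Strictly below this value, alternating minimization converges linearly from every initial point. The constant is exact: for every larger $\kappa$, hub graphs can have spurious local minima. For arbitrary supports, the threshold tends to one as the two largest dimensions $m_1,m_2$ grow, and for $K=2$ it equals $1+(4+o(1))/\sqrt{m_1m_2}$. We also derive sample size bounds for Gaussian data. The main tool is a hidden convexity of the likelihood on a product of spheres.

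## 1 INTRODUCTION

Tensor data, such as brain images recorded over space and time, are often modeled by a Gaussian distribution whose precision matrix is a Kronecker product $\Omega_K\otimes\cdots\otimes\Omega_1$ of sparse factors. Xu, Zhang and Gu (2017) fit this model by alternating gradient descent with hard thresholding (AltGD). Their theory assumes an exactly separable covariance and an initial point near the truth. Their experiments go beyond both assumptions. They use random initial points, first on simulated hub graphs and then on fMRI and EEG data, which have no reason to be exactly separable.

Once hard thresholding has settled on its supports, AltGD is gradient descent on a smooth nonconvex function. If the input covariance is exactly separable, this problem splits into $K$ convex ones. This suggests a question:

*How far from separable can the covariance be before the outcome on fixed supports depends on the initial point?*

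We measure the departure from separability by a number $\kappa$ such that the covariance lies between $\Theta$ and $\kappa\Theta$ for some Kronecker product $\Theta\succ0$. For chordal supports, which include forests, hub graphs and bands, the worst-case threshold is exactly

$$\kappa_K=1+\sqrt{\frac{2K}{K-1}}. \tag{1.1}$$

It equals $3$ for matrices and $1+\sqrt3$ for third-order tensors, and it always exceeds $1+\sqrt2$. Up to this value the likelihood is geodesically convex in a suitable spherical geometry. Beyond it, spurious local minima can occur, and hub graphs are the extremal supports.

Without chordality there is no dimension-free tolerance. Two nonadjacent hubs that share their leaves, placed in the two largest modes, admit spurious local minima when $\kappa-1$ is of order $1/\sqrt{m_1m_2}$. No supports are worse in order. Joining the two hubs by one edge makes the graph chordal and restores the tolerance (1.1).

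The same contrast appears in the sample size. Consider $d\times d$ Gaussian matrices with an arbitrary separable covariance. To exclude spurious local minima with high probability on all forests at once, order $\log d$ samples are sufficient and, in the worst case, necessary. The two-hub graph can need order $d^2$ samples or more.

Section 2 reviews earlier work. Section 3 describes the estimator and algorithms, Section 4 states the theory, and Section 5 concludes. All proofs are in the appendices.

**Notation** We write $[K]=\{1,\dots,K\}$ with $K\ge2$, order the dimensions as $m_1\ge\cdots\ge m_K$, and set $m=\prod_km_k$. We abbreviate $A_K\otimes\cdots\otimes A_1$ to $\bigotimes_kA_k$. The determinant is $|A|$, the spectral and Frobenius norms are $\|A\|_2$ and $\|A\|_F$, and $\preceq$ is the Loewner order. For $S\succeq0$ we put $\langle U,V\rangle_S=\mathrm{tr}(USV^\top)$ and $\|U\|_S^2=\langle U,U\rangle_S$.

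## 2 RELATED WORK

Penalized estimators for Kronecker graphical models were studied by Tsiligkaridis et al. (2013) and He et al. (2014). Sun et al. (2015) and Xu et al. (2017) analyzed alternating algorithms, while Zhou (2014) and Min et al. (2022) estimated the modes separately. These statistical analyses assume a separable covariance with well-conditioned factors.

Without sparsity, Wiesel (2012) showed that the likelihood is geodesically convex in the Fisher–Rao metric for every input covariance. Franks et al. (2021) and He and Cheng (2026) obtained sample size bounds for that unconstrained estimator. Zero patterns are generally not preserved along Fisher–Rao geodesics, so this convexity does not apply here.

The closest work is Zhan and Katzfuss (2026), who project an arbitrary covariance onto Kronecker products of sparse inverse Cholesky factors. Our Algorithm 2 is their block coordinate method, a sparse form of the flip-flop algorithm (Dutilleul, 1999). They prove existence results and statistical rates, and show that one sweep suffices for an exactly separable input. For other inputs they observe fast convergence numerically. To our knowledge, no threshold for global convergence in terms of nonseparability has been given.

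The constant $\kappa_2=3$ has a counterpart in noiseless rank-one matrix recovery. There the sharp restricted isometry constant is $1/2$, which corresponds to condition number $3$ (Zhang et al., 2019; see also Ha et al., 2018). As in that literature, we compare a squared first-order term with a second-order cross term. Our loss has full-rank factors, log-determinant terms and any number of modes, and we prove convexity on the whole domain.

## 3 THE ESTIMATOR AND ALGORITHMS

### 3.1 Supports

A symmetric matrix is *supported on* a graph if its off-diagonal entries vanish outside the edges. A graph is *chordal* if it has no induced cycle of length at least four. We use the following standard fact (Vandenberghe and Andersen, 2015).

The vertices of a chordal graph can be ordered so that each vertex $v$ and its earlier neighbors form a clique $C_v$. The positive definite matrices supported on the graph are then exactly the matrices $A^\top A$, where $A$ is lower triangular with positive diagonal and its row $v$ is supported on $C_v$. The map $A\mapsto A^\top A$ is a diffeomorphism.

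A *hub graph* is a disjoint union of stars, some of which may have no leaves. It is chordal. The *twin-hub graph* $\mathsf B_d$ has vertex set $[d]$ and edges $\{1,v\},\{2,v\}$ for $3\le v\le d$. It is not chordal for $d\ge4$, but it becomes chordal when the edge $\{1,2\}$ is added.

### 3.2 Estimator

Let $S\succeq0$ be a nonzero $m\times m$ matrix. It may be a population covariance, or the sample covariance $\widehat\Sigma=n^{-1}\sum_i\mathrm{vec}(\mathcal T_i)\mathrm{vec}(\mathcal T_i)^\top$. Given graphs $G=(G_1,\dots,G_K)$, a tuple $\Omega=(\Omega_1,\dots,\Omega_K)$ is *feasible* if each $\Omega_k\succ0$ is supported on $G_k$. Over feasible tuples we minimize

$$q(\Omega)=\frac{\varphi(\Omega)}m-\sum_{k=1}^K\frac1{m_k}\log|\Omega_k|,\qquad \varphi(\Omega)=\mathrm{tr}\Big(S\bigotimes_k\Omega_k\Big). \tag{3.1}$$

Every positive definite fixed point of AltGD is a stationary point of (3.1) on its own supports. Conversely, a stationary point of (3.1) is a fixed point of AltGD when the sparsity budgets equal its numbers of nonzero entries and the steps are small.

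Only the product $\bigotimes_k\Omega_k$ is identifiable. We call $q$ *unimodal on $G$* if it attains its minimum and all its stationary points have the same Kronecker product. A local minimizer that is not global is *spurious*.

### 3.3 Algorithms

Both algorithms start from any feasible tuple.

**Algorithm 1** (AltGD on fixed supports). In each iteration, update all modes by

$$\Omega_k\leftarrow\Omega_k-\eta g_k,\qquad g_k=m_k\,\mathrm{trunc}(\nabla_kq(\Omega),G_k),$$

where $\mathrm{trunc}$ keeps the diagonal and the entries on edges of $G_k$.

**Algorithm 2** (Alternating minimization on chordal supports). In each sweep, for $k=1,\dots,K$:

1. Form the symmetric matrix $M_k$ such that $\varphi/m=\mathrm{tr}(M_k\Omega_k)/m_k$ as a function of $\Omega_k$.
2. Give row $v$ of $A_k$ the entries $N^{-1}e_v/\sqrt{(N^{-1})_{vv}}$ on $C_v$, where $N=(M_k)_{C_vC_v}$.
3. Set $\Omega_k=A_k^\top A_k$.

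Step 2 minimizes $a^\top Na-2\log a_v$, so each update minimizes $q$ exactly over one factor.

## 4 MAIN THEORY

We begin with the condition used throughout.

**Definition 4.1.** The matrix $S$ is *$\kappa$-separable* if there is $\Theta=\bigotimes_k\Theta_k$, with all $\Theta_k\succ0$, such that

$$x^\top\Theta x\le x^\top Sx\le\kappa\,x^\top\Theta x \tag{4.1}$$

for all $x$. It is *$\kappa$-separable on $G$* if, for one such $\Theta$, (4.1) holds on every space $\bigotimes_kV_k$ in which each subspace $V_k$ has dimension at most two and is supported on a clique of $G_k$.

The second condition is weaker and allows $S$ to be singular. Neither condition restricts the eigenvalues of $\Theta_k$ or the support of $\Theta_k^{-1}$.

**Theorem 4.2.** Let all $G_k$ be chordal, and let $S$ be $\kappa$-separable on $G$ with $\kappa\le\kappa_K$.

(a) The loss $q$ is unimodal on $G$.

(b) For every feasible initial point and all sufficiently small $\eta$, the Kronecker product of the iterates of Algorithm 1 converges to the optimal one.

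(c) Suppose $\kappa<\kappa_K$, and define

$$\mu=\frac{2(\kappa_K-\kappa)}{\kappa(\kappa_K-1)},\qquad \rho=\frac{(K-1)(\kappa^2-1)^2}{\mu^2+(K-1)(\kappa^2-1)^2}<1.$$

From every feasible initial point, the result of $t\ge1$ sweeps of Algorithm 2 satisfies

$$q(\Omega^{(t)})-\min q\le\rho^{\,t-1}K\log\kappa. \tag{4.2}$$

**Remark 4.3.** The bound (4.2) does not depend on the dimensions, the condition numbers or the initial point. The admissible step size in (b) may depend on all three. For $\kappa$-separable $S$, the proofs of (a) and (c) use only that each $A_k$ is triangular with a prescribed zero pattern. They therefore cover every sparse inverse Cholesky pattern of Zhan and Katzfuss (2026).

The next theorem shows that $\kappa_K$ cannot be increased.

**Theorem 4.4.** For every $\kappa>\kappa_K$ there is $d_0$ with the following property. Let $d\ge d_0$ and $g\ge1$, and let each $G_k$ consist of $g$ disjoint stars with $d$ vertices each. Then $q$ has a spurious local minimizer for some $\kappa$-separable $S$. The extreme eigenvalues of $S$ do not depend on $g$.

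We now allow arbitrary supports.

**Theorem 4.5.** (a) Suppose that $S$ is $\kappa$-separable with

$$\kappa\le1+\frac{2(\kappa_K-1)}{\sqrt{m_1m_2}}\cdot\frac{m_2}{m_2+2}.$$

Then conclusions (a) and (b) of Theorem 4.2 hold for all graphs.

(b) Let $m_2\ge6$ and $\theta_0=2\sqrt{m_1m_2}/\big((m_1-2)(m_2-2)\big)$. Let $G_1=\mathsf B_{m_1}$ and $G_2=\mathsf B_{m_2}$, with the other graphs arbitrary. For every $\kappa>(1+\theta_0)/(1-\theta_0)$, the loss has a spurious local minimizer for some $\kappa$-separable $S$.

**Remark 4.6.** For $K=2$, both bounds equal $1+(4+o(1))/\sqrt{m_1m_2}$ as $m_2\to\infty$. For general $K$, they determine the critical value of $\kappa-1$ within a factor $\sqrt2+o(1)$.

Hard thresholding selects its supports from the data. A useful sample size bound should therefore hold for many supports simultaneously.

**Theorem 4.7.** Let $S=\widehat\Sigma$ be computed from $n$ independent $N(0,\Sigma)$ observations. Below, $c$ and $n_0$ are positive absolute constants, and $C_K$ depends only on $K$.

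(a) Let $\Sigma$ be $\kappa_0$-separable, $\kappa_0<\kappa\le\kappa_K$, $\omega_k\in[m_k]$ and $\delta\in(0,1)$. Suppose

$$n\ge\frac{C_K}{(\kappa-\kappa_0)^2}\Big(\sum_k\omega_k\log\frac{em_k}{\omega_k}+\log\frac1\delta\Big).$$

With probability at least $1-\delta$, Theorem 4.2 applies with this $\kappa$ to all tuples of chordal graphs with clique sizes at most $\omega_1,\dots,\omega_K$.

(b) Let $K=2$ and $m_1=m_2=d$, with $4\le n\le c\log d$. There is a separable $\Sigma\succ0$ such that, with probability at least $1/2$, the loss has a spurious local minimizer on some pair of hub graphs.

(c) Let $K=2$ and $m_1=m_2=d$, with $n_0\le n\le cd^2$. There is a separable $\Sigma\succ0$ such that, with probability at least $c$, the loss has a spurious local minimizer on $(\mathsf B_d,\mathsf B_d)$.

**Remark 4.8.** In our counterexamples, the fitted supports differ from the conditional independence graphs of the data. The covariances in Theorem 4.7(b) and (c) are also ill-conditioned. These examples therefore do not conflict with single-sample guarantees for well-specified, well-conditioned models.

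## 5 CONCLUSIONS

We determined how much nonseparability the STGGM likelihood tolerates on fixed supports. For chordal supports the exact worst-case threshold is $\kappa_K$, and hub graphs are extremal. For arbitrary supports the tolerance shrinks like $1/\sqrt{m_1m_2}$. This gives a reason to complete selected supports to chordal graphs before refitting. The results concern optimization on given supports and do not address the combinatorial choice among them.

## A PRELIMINARIES

Define

$$F(\Omega)=\log\varphi(\Omega)-\sum_k\frac1{m_k}\log|\Omega_k|.$$

This function is invariant under rescaling each factor, and $q=F+\varphi/m-\log\varphi$. As coordinates, use the normalized factors, $\varphi$, and $K-1$ ratios of scales. The stationary points, local minimizers and global minimizers of $q$ are then exactly those of $F$ that satisfy $\varphi=m$.

Suppose that $\varphi\ge c'\prod_k\mathrm{tr}\,\Omega_k$ on the feasible set for some $c'>0$. On a sublevel set of $F$, the factors normalized to trace one have determinants bounded away from zero. Thus the sublevel sets of $F$ are compact modulo scaling. Such a lower bound on $\varphi$ holds in every case below.

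Our counterexamples exhibit a continuous scale-invariant function $\psi$ with

$$\inf F<\inf_{\psi\le0}F<\inf_{\psi=0}F. \tag{A.1}$$

By compactness the middle infimum is attained, necessarily at a point with $\psi<0$. That point is a spurious local minimizer.

Finally, put

$$z=\frac1{\kappa_K-1}=\sqrt{\frac{K-1}{2K}}\ge\frac12,\qquad\gamma=\frac{\kappa-1}2.$$

By Cauchy–Schwarz, any $y_1,\dots,y_K\ge0$ satisfy

$$\sum_{k<l}y_ky_l\le z^2\Big(\sum_ky_k\Big)^2. \tag{A.2}$$

If $\|\cdot\|_\Theta^2\le\|\cdot\|_S^2\le\kappa\|\cdot\|_\Theta^2$ on a space of matrices, then the form $\langle\cdot,\cdot\rangle_S-(1+\gamma)\langle\cdot,\cdot\rangle_\Theta$ has norm at most $\gamma$ there. Hence, on that space,

$$\langle U,V\rangle_\Theta=0\quad\Longrightarrow\quad|\langle U,V\rangle_S|\le\gamma\|U\|_\Theta\|V\|_\Theta. \tag{A.3}$$

## B PROOF OF THEOREM 4.2

Write $\Omega_k=A_k^\top A_k$ as in Section 3.1, and normalize $\|A_k\|_{\Theta_k}=1$. Then $A_k$ ranges over the intersection $\mathcal M_k$ of a Euclidean sphere with an open convex cone, and $\mathcal M_k$ contains no antipodal pair. Any two points of $\mathcal M=\prod_k\mathcal M_k$ are therefore joined by a shortest geodesic inside $\mathcal M$. With $Y=\bigotimes_kA_k$, we have $\varphi=\|Y\|_S^2$ and

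$$F=\log\varphi+\sum_kh_k(A_k),\qquad h_k(A_k)=-\frac2{m_k}\sum_v\log(A_k)_{vv}.$$

**Lemma B.1.** Let $\Gamma$ be a symmetric matrix indexed by $\{0,1,2\}$, with $I\preceq\Gamma\preceq\kappa I$ and $\kappa\le3$. For $0\le\zeta\le z$,

$$\Gamma_{11}+2\zeta\Gamma_{02}-2\Gamma_{01}^2/\Gamma_{00}\ge1-(\kappa-1)z.$$

*Proof.* Write $\Gamma=I+aR$ with $a=\kappa-1\le2$ and $0\preceq R\preceq I$, and let $r=R_{00}$. The left side equals $1+aJ$, where

$$J=R_{11}+2\zeta R_{02}-\frac{2aR_{01}^2}{1+ar}.$$

If $r=0$, then $R_{01}=R_{02}=0$ and $J\ge0$. Suppose $r>0$. From $R^2\preceq R$ we get $R_{01}^2+R_{02}^2\le r(1-r)\le1/4$, so

$$2|R_{02}|\le\tfrac12+2R_{02}^2\le1-2R_{01}^2.$$

Also $R_{11}\ge R_{01}^2/r$. Using $2z\ge1$ and $a\le2$, we obtain

$$J\ge-z+R_{01}^2\Big(\frac1r+1-\frac4{1+2r}\Big)=-z+R_{01}^2\,\frac{1-r+2r^2}{r(1+2r)}\ge-z.\qquad\square$$

**Lemma B.2** (Hidden convexity). Under the assumptions of Theorem 4.2, $F''\ge\mu$ along every unit-speed geodesic of $\mathcal M$. Here $\mu=0$ if $\kappa=\kappa_K$.

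*Proof.* Such a geodesic has the form

$$A_k(t)=\cos(s_kt)A_k+\sin(s_kt)D_k,\qquad\sum_ks_k^2=1,$$

where $D_k$ has the prescribed zero pattern and $A_k,D_k$ are $\Theta_k$-orthonormal. It suffices to consider $t=0$.

For a set $I$ of modes with $s_k\ne0$, let $Y_I$ be the Kronecker product with $D_k$ in the modes $k\in I$ and $A_k$ elsewhere. These matrices are $\Theta$-orthonormal. Row $(v_1,\dots,v_K)$ of any linear combination of them lies in $\bigotimes_kV_k$, where $V_k$ is spanned by row $v_k$ of $A_k$ and row $v_k$ of $D_k$. Both rows are supported on $C_{v_k}$. Summing (4.1) over the rows gives

$$\|U\|_\Theta^2\le\|U\|_S^2\le\kappa\|U\|_\Theta^2\qquad\text{for }U\in\mathrm{span}\{Y_I\}. \tag{B.1}$$

In particular $1\le\varphi\le\kappa$. Differentiation gives

$$Y'=\sum_ks_kY_{\{k\}},\qquad Y''=-Y+2Z,\qquad Z=\sum_{k<l}s_ks_lY_{\{k,l\}}.$$

The matrices $Y,Y',Z$ are $\Theta$-orthogonal, with norms $1,1,\zeta$. By (A.2), $\zeta\le z$. Moreover,

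$$(\log\varphi)''=-2+\frac2\varphi\Big(\|Y'\|_S^2+2\langle Y,Z\rangle_S-\frac{2\langle Y,Y'\rangle_S^2}\varphi\Big). \tag{B.2}$$

Each diagonal entry $a$ of $A_k(t)$ satisfies $a''=-s_k^2a$, so $(-\log a)''\ge s_k^2$. Hence $\sum_kh_k''\ge2$, which cancels the first term of (B.2).

Apply Lemma B.1 to the $S$-Gram matrix of $Y,Y',Z/\zeta$. If $\zeta=0$, use instead the Gram matrix of $Y,Y'$ extended by a diagonal entry $1$. This yields $F''\ge(2/\kappa)\big(1-(\kappa-1)z\big)=\mu$. $\square$

**Proof of (a).** A minimizer exists by compactness. By Lemma B.2, every stationary point is a minimizer.

Suppose that $\mathcal M$ contains two minimizers. Then $F$ is constant on the geodesic between them. Being real analytic along that geodesic, $F$ remains constant on its maximal extension in $\mathcal M$. This extension has finite length, since a moving factor cannot reach its antipode. A diagonal entry tends to zero at its end, so $F\to\infty$. This is a contradiction.

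**Proof of (b).** We use a balancing argument of the kind in Du et al. (2018). Algorithm 1 is gradient descent for the norm $\|g\|^2=\sum_k\|g_k\|_F^2/m_k$. Let $N_k=\|\Omega_k\|_F^2/m_k$. Since $\mathrm{tr}(\Omega_k\nabla_kq)=\varphi/m-1$ for every $k$, one step changes $N_k$ by

$$-2\eta(\varphi/m-1)+\eta^2\|g_k\|_F^2/m_k.$$

Each difference $N_k-N_l$ therefore changes by at most $\eta^2\|g\|^2$.

Let $\mathcal K$ be the set of feasible tuples with $q\le q(\Omega^{(0)})$ whose differences $N_k-N_l$ are within $1$ of their initial values. The bound on $q$ confines the normalized factors to a compact set, and the product of the scales to a compact subset of $(0,\infty)$. The bounded differences then bound each scale above, and hence below. Thus $\mathcal K$ is compact.

For small $\eta$, Taylor's theorem shows that every step from $\mathcal K$ is feasible and decreases $q$ by at least $\eta\|g\|^2/2$. The total change in each difference is then at most $2\eta\big(q(\Omega^{(0)})-\min q\big)$, which is at most $1$ for small $\eta$. By induction the iterates remain in $\mathcal K$, and $g\to0$. Every limit point is stationary, so (a) gives the claim.

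**Proof of (c).** We first bound the interaction between modes. Fix $A_k$ and a unit tangent $D_k$, and put $W=Y_{\{k\}}$. The derivative of $\log\varphi$ in the direction $D_k$ is $2\langle Y,W\rangle_S/\varphi$. When the other modes move along a unit-speed geodesic, this quantity changes at rate

$$\frac{2\langle Y',W\rangle_S+2\langle Y,W'\rangle_S}\varphi-\frac{4\langle Y,W\rangle_S\langle Y,Y'\rangle_S}{\varphi^2}.$$

The matrices $Y,W,Y',W'$ are $\Theta$-orthonormal and lie in a space on which (B.1) holds. By (A.3), the rate has absolute value at most $L=4\gamma+4\gamma^2=\kappa^2-1$.

Consider a sweep from $x$ to $x^+$ in $\mathcal M$, in which mode $k$ moves a distance $d_k$. Exact minimization and Lemma B.2 give

$$F(x)-F(x^+)\ge\frac\mu2\sum_kd_k^2.$$

The Riemannian gradient in mode $k$ vanishes just after that mode is updated. Hence $\|\nabla_kF(x^+)\|^2\le L^2\sum_{l>k}d_l^2$. Strong convexity along the geodesic from $x^+$ to the minimizer now gives

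$$F(x^+)-\min F\le\frac{\|\nabla F(x^+)\|^2}{2\mu}\le\frac{(K-1)L^2}{\mu^2}\big(F(x)-F(x^+)\big).$$

Rearranging shows that each sweep multiplies the gap by at most $\rho$.

Since $0\le\log\varphi\le\log\kappa$ on $\mathcal M$, an update of mode $k$ achieves $\log\varphi+h_k\le\log\kappa+\min h_k$. Therefore $F\le K\log\kappa+\sum_k\min h_k$ after one sweep, whereas $\min F\ge\sum_k\min h_k$. Finally, the unnormalized iterates satisfy $\varphi=m$ after each update, so their gaps in $q$ and $F$ coincide. $\square$

## C PROOF OF THEOREM 4.4

We construct a polynomial with two wells, and then show that hub graphs reproduce it. Index $(\mathbb R^2)^{\otimes K}$ by subsets of $[K]$. For $b\in\mathbb R^K$, define $u(b)_I=\prod_{k\in I}b_k$ and $\sigma(b)=\sum_kb_k$.

**Lemma C.1.** For $\kappa>\kappa_K$, there is a matrix $Q$ with $I\preceq Q\preceq\kappa I$ such that $P(b)=u(b)^\top Qu(b)$ satisfies

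$$\inf P<\inf_{\sigma\le0}P<\inf_{\sigma=0}P.$$

*Proof.* Choose $\kappa'\in(\kappa_K,\kappa)$ and let $N=\binom K2$. Define the unit vector $w=\big(e_\emptyset-N^{-1/2}\sum_{|I|=2}e_I\big)/\sqrt2$. The matrix $I+(\kappa'-1)ww^\top$ gives

$$P_0(b)=\prod_k(1+b_k^2)+\frac{\kappa'-1}2\Big(1-N^{-1/2}\sum_{k<l}b_kb_l\Big)^2.$$

If $\sigma(b)=0$, then $\sum_{k<l}b_kb_l\le0$, so $P_0(b)\ge P_0(0)$. On the other hand,

$$P_0(t,\dots,t)=P_0(0)+\big(K-(\kappa'-1)\sqrt N\big)t^2+O(t^4).$$

The coefficient of $t^2$ is negative, because $K/\sqrt N=\kappa_K-1$. Since $P_0$ is even and coercive, it has minimizers $\pm b^*$ with $\sigma(b^*)>0$ and $P_0(b^*)<P_0(0)$.

For small $\delta>0$, the polynomial $P_\delta=P_0-\delta\sigma$ therefore satisfies

$$P_\delta(b^*)<\min P_0\le\inf_{\sigma\le0}P_\delta\le P_\delta(-b^*)<P_0(0)=\inf_{\sigma=0}P_\delta. \tag{C.1}$$

It arises by subtracting $\delta/2$ from the entries $(\emptyset,\{k\})$ and $(\{k\},\emptyset)$ of the matrix. For small $\delta$ the condition number remains below $\kappa$. Dividing by the smallest eigenvalue gives $Q$. $\square$

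**Lemma C.2.** Given this $Q$, there is $\epsilon_0\in(0,1)$ with the following property. Let each $G_k$ be a hub graph with $h$ hubs and $\ell$ leaves, and put $\alpha=h/(h+\ell)$. Suppose that $\nu\ge e$, that $\alpha\log\nu\le\epsilon_0$, and that:

1. For all leaves $v_1,\dots,v_K$, the principal block of $S$ on $\prod_k\{v_k,\mathrm{hub}(v_k)\}$ lies between $e^{-\epsilon_0}Q$ and $e^{\epsilon_0}Q$. Here a subset $I$ indexes the entry whose modes in $I$ are at the hub.
2. Every principal block of $S$ on a product of cliques has eigenvalues in $[1/\nu,\nu]$.

Then $q$ has a spurious local minimizer.

*Proof.* After scaling, each feasible factor has a unique representation

$$\Omega_k=\sum_{\text{leaves }v}w_{kv}(e_v+b_{kv}e_{\mathrm{hub}(v)})(e_v+b_{kv}e_{\mathrm{hub}(v)})^\top+\sum_{\text{hubs }j}p_{kj}e_je_j^\top,$$

with positive weights and $\sum_vw_{kv}=\ell$. Its determinant is $\prod_vw_{kv}\prod_jp_{kj}$. Put

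$$\bar b_k=\frac1\ell\sum_vw_{kv}b_{kv},\qquad\psi=\sigma(\bar b),\qquad\bar\varphi=\varphi/\ell^K.$$

Expand $\bigotimes_k\Omega_k$ into rank-one terms, and keep those involving only leaves. The polynomial $P$ is convex in each variable separately. Condition 1 and Jensen's inequality, applied one mode at a time, give $\bar\varphi\ge e^{-\epsilon_0}P(\bar b)$.

Condition 2 gives $\prod_k\mathrm{tr}\,\Omega_k\le\nu\varphi$, and the AM–GM inequality gives $\log|\Omega_k|\le h\log(\mathrm{tr}\,\Omega_k/h)$. Consequently,

$$F-K\log\ell\ge(1-\alpha)\big(\log P(\bar b)-\epsilon_0\big)-\alpha\log(\nu/\alpha^K).$$

Conversely, fix $b\in\mathbb R^K$ and take $w_{kv}=1$, $b_{kv}=b_k$ and $p_{kj}=1/\nu$. Then $F-K\log\ell=\log\bar\varphi+K\alpha\log\nu$, and

$$\bar\varphi\le e^{\epsilon_0}P(b)+\nu\Big[\prod_k\Big(1+b_k^2+\frac h{\ell\nu}\Big)-\prod_k(1+b_k^2)\Big].$$

The last term is $O(\alpha)$, uniformly in $\nu$.

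Since $\alpha\le\alpha\log\nu\le\epsilon_0$, these bounds show that the three infima in (A.1), less $K\log\ell$, converge uniformly to the corresponding infima of $\log P$ as $\epsilon_0\to0$. Lemma C.1 then gives (A.1) for small $\epsilon_0$. $\square$

**Proof of the theorem.** First let $g=1$. Let $J$ be the $d\times2$ matrix with row $(1,0)$ at each leaf and row $(0,1)$ at the hub. Choose $\varepsilon>0$ with $(1+\varepsilon)^K=e^{\epsilon_0}$, and set

$$\Theta_0=JJ^\top+\varepsilon I,\qquad S_0=\Theta_0^{\otimes K}+J^{\otimes K}(Q-I)(J^{\otimes K})^\top.$$

Then $\Theta_0^{\otimes K}\preceq S_0\preceq\kappa\Theta_0^{\otimes K}$. Every block in condition 1 equals $Q+(e^{\epsilon_0}-1)I$. Thus Lemma C.2 applies with $\nu=e\kappa$ and $\alpha=1/d$ once $d$ is large.

For general $g$, let $S$ be block diagonal with one copy of $S_0$ for each $K$-tuple of stars, and take $\Theta_k=I_g\otimes\Theta_0$. The local blocks, the extreme eigenvalues and $\alpha$ are unchanged. $\square$

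## D PROOF OF THEOREM 4.5

**Proof of (a).** We show that $F$ is strictly convex on the convex set of feasible tuples with $\mathrm{tr}(\Theta_k\Omega_k)=1$ for all $k$. On this set $\varphi\ge1$.

Let $(H_k)$ be a nonzero direction with $\mathrm{tr}(\Theta_kH_k)=0$, and put

$$\widetilde H_k=\Omega_k^{-1/2}H_k\Omega_k^{-1/2},\qquad\Pi_k=\Omega_k^{1/2}\Theta_k\Omega_k^{1/2},\qquad v_k=\mathrm{tr}(\Pi_k\widetilde H_k^2).$$

We have $\Pi_k\succ0$, $\mathrm{tr}\,\Pi_k=1$ and $\mathrm{tr}(\Pi_k\widetilde H_k)=0$. Thus $v_k$ is the variance of a distribution on the eigenvalues of $\widetilde H_k$, and

$$v_k\le\tfrac14\big(\lambda_{\max}(\widetilde H_k)-\lambda_{\min}(\widetilde H_k)\big)^2\le\tfrac12\|\widetilde H_k\|_F^2.$$

Let $y=\sum_kv_k/m_k>0$. The log-determinant terms contribute $\sum_k\|\widetilde H_k\|_F^2/m_k\ge2y$ to $F''$.

Let $Y=\bigotimes_k\Omega_k^{1/2}$, and let $\widetilde H_k$ act on mode $k$. With $X_1=\sum_k\widetilde H_k$ and $X_2=\sum_{k<l}\widetilde H_k\widetilde H_l$, we have

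$$\varphi'=\langle Y,X_1Y\rangle_S,\qquad\varphi''=2\langle Y,X_2Y\rangle_S.$$

Both $X_1Y$ and $X_2Y$ are $\Theta$-orthogonal to $Y$, which has norm one. Their squared norms are $\sum_kv_k$ and $\sum_{k<l}v_kv_l$.

Put $u=m_2/(m_2+2)$. The hypothesis says that $\gamma z\sqrt{m_1m_2}\le u$. By (A.2) and (A.3),

$$|\varphi''|\le2uy,\qquad(\varphi')^2\le\gamma^2m_1y\le4u^2y/m_2.$$

Hence $F''\ge y(2-2u-4u^2/m_2)>y(2-2u-4u/m_2)=0$. Together with compactness, this proves unimodality. The proof of Theorem 4.2(b) applies unchanged. $\square$

**The twin-hub construction.** Fix $d\ge6$ and $\varepsilon\in(0,1)$. Put $N=d-4$ and $\tau=N(1-\varepsilon)^2/\varepsilon$. Define

$$\beta_3=\beta_4=\frac{\sqrt\tau}2(1,1)^\top,\qquad\beta_v=\sqrt{\frac\tau{2N}}\,(1,-1)^\top\quad(5\le v\le d),$$

and let $r_v=e_v-\beta_{v1}e_1-\beta_{v2}e_2$. For $|t|<1$, set

$$\Omega(t)=e_1e_1^\top+e_2e_2^\top+\sum_{v\ge3}r_vr_v^\top+t(r_3r_3^\top-r_4r_4^\top).$$

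This matrix is positive definite, with determinant $1-t^2$. Its $(1,2)$ entry is $\sum_v\beta_{v1}\beta_{v2}=0$, so it is supported on $\mathsf B_d$.

Let $W$ have rows $\beta_3^\top,\dots,\beta_d^\top$. For $|s|<1$, define

$$R_s=\begin{pmatrix}1&s\\s&1\end{pmatrix},\qquad\Xi_s=\begin{pmatrix}R_s&W^\top\\W&WR_s^{-1}W^\top\end{pmatrix}\succeq0,$$

and $\Lambda_s=\mathrm{diag}(0,0,\lambda_3(s),\dots,\lambda_d(s))$, where

$$\lambda_v(s)=1+\|\beta_v\|^2-\beta_v^\top R_s^{-1}\beta_v=\begin{cases}1+\dfrac{\tau s}{2(1+s)},&v=3,4,\\[2mm]1-\dfrac{\tau s}{N(1-s)},&v\ge5.\end{cases}$$

We have $\Xi_0+\Lambda_0=\Omega(0)^{-1}$. Moreover, the entries of $\Xi_s+\Lambda_s$ on the diagonal and on the edges of $\mathsf B_d$ do not depend on $s$.

Take $\Theta_0=\Xi_\varepsilon+\Lambda_\varepsilon$. Then $\lambda_v(\varepsilon)=\varepsilon$ for $v\ge5$, so $\Theta_0\succ0$. Also $\lambda:=\lambda_3(\varepsilon)\to(d-2)/2$ as $\varepsilon\to0$.

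Put $\Delta=\lambda(e_3e_3^\top-e_4e_4^\top)$, so that $-\Theta_0\preceq\Delta\preceq\Theta_0$. For $\Omega\succ0$ supported on $\mathsf B_d$, define

$$f(\Omega)=\log\mathrm{tr}(\Theta_0\Omega)-\frac1d\log|\Omega|,\qquad\psi(\Omega)=\frac{\mathrm{tr}(\Delta\Omega)}{\mathrm{tr}(\Theta_0\Omega)}\in[-1,1].$$

For such $\Omega$ we have $\mathrm{tr}(\Theta_0\Omega)=\mathrm{tr}(\Omega(0)^{-1}\Omega)$. The AM–GM inequality and direct calculation give

$$f\ge\log d,\qquad f(\Omega(t))=\log d-\frac{\log(1-t^2)}d,\qquad\psi(\Omega(t))=\frac{2\lambda t}d. \tag{D.1}$$

**Proof of (b).** For $k=1,2$, apply the construction with $d=m_k$ to obtain $\Theta_k,\Delta_k,f_k,\psi_k$ and $\lambda^{(k)}$. For $k\ge3$, define $f_k$ using $\Theta_k=I$. Choose $\theta>\theta_0$ and $\delta\ge0$ with $\theta+\delta<(\kappa-1)/(\kappa+1)$, and set

$$S=I\otimes\big(\Theta_2\otimes\Theta_1-\theta\,\Delta_2\otimes\Delta_1-\delta\,\Theta_2\otimes\Delta_1\big).$$

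This matrix lies between $(1-\theta-\delta)\Theta$ and $(1+\theta+\delta)\Theta$, so it is $\kappa$-separable. Its loss is

$$F_\delta=\sum_kf_k+\log(1-\theta\psi_1\psi_2-\delta\psi_1).$$

By (D.1), $\inf_{\psi_1=0}F_\delta=\log m$. At the tuple $(\Omega(t_1),\Omega(t_2),I,\dots,I)$,

$$F_0-\log m=\frac{t_1^2}{m_1}+\frac{t_2^2}{m_2}-\frac{4\theta\lambda^{(1)}\lambda^{(2)}}{m_1m_2}\,t_1t_2+O(t_1^4+t_2^4).$$

Since $\theta>\theta_0$, this quadratic form is indefinite for small $\varepsilon$. Hence $\min F_0<\log m$.

Swapping vertices $3$ and $4$ in both modes preserves $F_0$ and reverses the sign of $\psi_1$. Thus $F_0$ has minimizers $x_\pm$ with $\pm\psi_1(x_\pm)>0$. For small $\delta>0$,

$$F_\delta(x_+)<\min F_0\le\inf_{\psi_1\le0}F_\delta\le F_\delta(x_-)<\log m.$$

This gives (A.1). $\square$

## E PROOF OF THEOREM 4.7

**Proof of (a).** Let $\Theta\preceq\Sigma\preceq\kappa_0\Theta$ and $\epsilon=(\kappa-\kappa_0)/4$. Fix sets $I_k\subseteq[m_k]$ of size $\omega_k$. Consider the form

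$$x^\top\Big(\bigotimes_kU_k\Big)^\top(\widehat\Sigma-\Sigma)\Big(\bigotimes_kW_k\Big)y.$$

Here $x,y$ lie in the unit ball of $\mathbb R^{2^K}$. The $m_k\times2$ matrices $U_k,W_k$ vanish outside the rows $I_k$, and satisfy $\|\Theta_k^{1/2}U_k\|_2\le1$ and $\|\Theta_k^{1/2}W_k\|_2\le1$.

The form is linear in each of its $2K+2$ arguments. Its supremum is therefore at most twice its largest absolute value over $1/(4K+4)$-nets of the unit balls. By the volume bound, these nets can be chosen with at most $(8K+9)^{2^{K+1}+4\sum_k\omega_k}$ combinations.

Each value of the form is a centered average of $n$ independent products of two Gaussians with variances at most $3$. By Bernstein's inequality (Vershynin, 2018), its absolute value exceeds $\epsilon/2$ with probability at most $2e^{-c'n\epsilon^2}$. Take a union bound over the nets and over the at most $\prod_k(em_k/\omega_k)^{\omega_k}$ choices of sets. With probability at least $1-\delta$, all the suprema are at most $\epsilon$.

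For subspaces $V_k$ as in Definition 4.1, let the nonzero columns of $U_k=W_k$ form a $\Theta_k$-orthonormal basis of $V_k$. This shows that $(1-\epsilon)\Theta\preceq\widehat\Sigma\preceq(\kappa_0+\epsilon)\Theta$ as quadratic forms on $\bigotimes_kV_k$. Finally, $(\kappa_0+\epsilon)/(1-\epsilon)\le\kappa$ because $\kappa\le3$. $\square$

**Proof of (b).** Take $Q$ and $\epsilon_0$ from Appendix C with $K=2$ and $\kappa=4$. Decreasing $c$ forces $d$ to be large. Let $h=\lfloor\sqrt d\rfloor$ and

$$\Sigma=\Theta_0\otimes\Theta_0,\qquad\Theta_0=\mathrm{diag}(I_h,\mathbf 1\mathbf 1^\top)+\varepsilon I.$$

First let $\varepsilon=0$. The last $d-h$ indices are then copies of a single index $*$. The data consist of independent vectors $x_{ab}\sim N(0,I_n)$ for $a,b\in[h]\cup\{*\}$.

With probability at least $0.8$, the number $s=\|x_{**}\|^2/n$ lies in $[0.1,10]$. Condition on such an $x_{**}$, and rescale $\widehat\Sigma$ by $Q_{\emptyset\emptyset}/s$. Rescaling does not affect the existence of spurious local minimizers.

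Since $n\ge4$, there are $y_1,y_2,y_3\in\mathbb R^n$ such that $(x_{**},y_1,y_2,y_3)$ has Gram matrix $nsQ/Q_{\emptyset\emptyset}$. Suppose that $(x_{i*},x_{*i},x_{ii})$ is within $r\sqrt n$ of $(y_1,y_2,y_3)$, for a small absolute constant $r$. Then condition 1 of Lemma C.2 holds strictly for the hub graph that has hubs $[h]$ and joins all leaves to $i$.

This ball in $\mathbb R^{3n}$ has volume at least $e^{-O(n)}$, and the Gaussian density on it is at least $e^{-O(n)}$. The event therefore has probability at least $e^{-C_1n}$, independently over $i\in[h]$. If $c<1/(2C_1)$, some $i$ succeeds with probability $1-o(1)$.

Every block in condition 2 is contained in one of the $h^2\le d$ blocks on $\{a,*\}\times\{b,*\}$. The least singular value of a $4\times4$ standard Gaussian matrix is below $t$ with probability $O(t)$ (Edelman, 1988). Using the first four observations, each block has an eigenvalue below $d^{-4}$ before rescaling with probability $O(\sqrt n/d^2)$. By Markov's inequality, it has an eigenvalue above $d^4$ with probability at most $4/d^4$. Hence condition 2 holds strictly with $\nu=d^5$, outside an event of probability $o(1)$.

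Since $(h/d)\log\nu\to0$, Lemma C.2 applies with probability at least $0.8-o(1)$. The strict conditions define an open set of data. They therefore hold with probability at least $1/2$ for sufficiently small $\varepsilon>0$. $\square$

**Proof of (c).** Let $\Sigma=\Theta_0\otimes\Theta_0$, with $\Theta_0$ from the twin-hub construction and $\varepsilon$ small in terms of $n$ and $d$. All implied constants below are absolute.

Normalize a feasible factor by $\mathrm{tr}(\Theta_0\Omega)=1$, and put $\xi=\mathrm{tr}(\Xi_\varepsilon\Omega)\in[0,1]$. The matrix

$$\Sigma'=\tfrac12(\Xi_{-\varepsilon}+\Lambda_{-\varepsilon}+\Lambda_\varepsilon)$$

agrees with $\Theta_0-\Xi_\varepsilon/2$ on the diagonal and on the edges. As $\varepsilon\to0$, we have $(\lambda_v(\varepsilon)+\lambda_v(-\varepsilon))/2\to1$ for all $v\ge3$. Thus $\Sigma'\succ0$ for small $\varepsilon$, and $|\Sigma'|\to1/4$. The AM–GM inequality gives $1-\xi/2=\mathrm{tr}(\Sigma'\Omega)\ge d(|\Sigma'||\Omega|)^{1/d}$, so

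$$f(\Omega)\ge\log d+\xi/2-2/d. \tag{E.1}$$

Write $\Theta_0=LL^\top$, where the first two columns of $L$ factor the rank-two matrix $\Xi_\varepsilon$ and column $v\ge3$ is $\sqrt{\lambda_v(\varepsilon)}\,e_v$. The matrix $\Pi=L^\top\Omega L\succ0$ has trace one, and

$$\Pi_{11}+\Pi_{22}=\xi,\qquad\Pi_{33}-\Pi_{44}=\psi,\qquad\Pi_{34}=0,\qquad\sum_{v\ge5}\Pi_{vv}\le\varepsilon.$$

The last bound uses $\sum_{v\ge3}\Omega_{vv}\le\mathrm{tr}\big((\Xi_0+\Lambda_0)\Omega\big)=1$. Since $\Pi_{ij}^2\le\Pi_{ii}\Pi_{jj}$, we can write

$$\Pi=\tfrac{1+\psi}2e_3e_3^\top+\tfrac{1-\psi}2e_4e_4^\top+U+V, \tag{E.2}$$

where $U$ is supported on the first four coordinates, $\|U\|_F\le2\sqrt\xi$ and $\|V\|_F\le2\sqrt\varepsilon$.

Write $\widehat\Sigma=(L\otimes L)(I+E)(L\otimes L)^\top$. The law of $E$ does not depend on $\varepsilon$. Let $E_0$ be its $16\times16$ block on $[4]\times[4]$. With $D=\mathrm{diag}(0,0,1,-1)$, put $E_*=-D\otimes D-\frac14I_4\otimes D$. Consider the event

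$$\|\sqrt nE_0-E_*\|_F\le0.01,\qquad\sqrt\varepsilon\,\|E\|_F\le1/n.$$

The law of $E_0$ does not depend on $d$. By the central limit theorem, $\sqrt nE_0$ converges to a Gaussian with full support on the symmetric matrices. The first condition thus has probability bounded below by an absolute constant for $n\ge n_0$. The second has probability tending to one as $\varepsilon\to0$.

On this event, put $p(\psi_1,\psi_2)=-\psi_1\psi_2-\psi_1/4$. Since $\varphi=1+\mathrm{tr}\big(E(\Pi_2\otimes\Pi_1)\big)$, equation (E.2) gives $\varphi=1+O(n^{-1/2})$ uniformly over normalized feasible tuples. More precisely,

$$\big|\sqrt n\log\varphi-p(\psi_1,\psi_2)\big|\le0.01+O\big(\sqrt{\xi_1}+\sqrt{\xi_2}+n^{-1/2}\big). \tag{E.3}$$

We have $F=f(\Omega_1)+f(\Omega_2)+\log\varphi$. Put $\widetilde F=\sqrt n(F-2\log d)$. Combining (E.1) and (E.3) with the inequality $\sqrt n\,\xi/2-C\sqrt\xi\ge-C^2/(2\sqrt n)$ gives

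$$\widetilde F\ge p(\psi_1,\psi_2)-0.01-O\big(n^{-1/2}+\sqrt n/d\big).$$

At $\Omega_1=\Omega_2=\Omega(t)$ with $t=\pm0.9$, we have $\xi_k\le1-2\lambda/d\le3/d$ and $\psi_k=t+O(1/d)$. At these two points, (D.1) and (E.3) give

$$\widetilde F\le p(t,t)+0.01+O\big(d^{-1/2}+n^{-1/2}+\sqrt n/d\big).$$

For large $n_0$ and small $c$, the total error in each bound is at most $0.05$.

Now $p=0$ when $\psi_1=0$, and $p\ge-0.75$ when $\psi_1\le0$. Also $p(-0.9,-0.9)=-0.585$ and $p(0.9,0.9)=-1.035$. Therefore

$$\inf\widetilde F\le-0.985<-0.8\le\inf_{\psi_1\le0}\widetilde F\le-0.535<-0.05\le\inf_{\psi_1=0}\widetilde F.$$

This gives (A.1) and completes the proof. $\square$
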